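# Competitive Limits of Factored Filtering in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare factored filtering of a continuous time Bayesian network with the best product approximation of the true belief. Variables have at most $s$ states, in- and out-degrees are at most $d$, all single-variable rates lie in $[1,K]$, and the initial distribution is a product. Without evidence, the KL error of the factored ODE is at most $(sK)^{O(d)}$ times the largest error of the best product so far. This holds for every network size, horizon and coupling strength. For binary variables and large $d$ and $K$, a factor $K^{\Omega(d)}$ is necessary. With evidence, no such factor exists. For each fixed cluster size we construct networks with $n$ hidden variables and bounded $s,d,K$ whose exact posterior is always within $O(1)$ of a product. The factored ODE filter starts from the correct prior, and its error decays exponentially if nothing is observed. If the sensors are observed continuously, then with probability bounded away from zero its error reaches $n$ by time $O(\log n)$ and stays at least $n$ until time $e^{\Omega(n)}$.

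## 1 Nearly Factored Markov Systems

A factored filter tracks a large Markov system by storing a product of marginals. It can be wrong for two reasons. The true belief may be far from every product, which no choice of marginals can repair. Or a good product may exist, and the filter may fail to find it because it keeps reusing its own approximations. We ask how large the second error can be compared with the first.

Boyen and Koller (1998, 1999) bounded the error of factored filtering in discrete time. Celikkaya, Shelton and Lam (2011) gave two continuous-time versions, a factored ODE and factored uniformization. For the latter they proved a bound whose long-run value is $\alpha\epsilon/\gamma'$. Here $\alpha$ is the uniformization rate, $\gamma'$ is a mixing rate, and $\epsilon$ bounds the error of one projection at the algorithm's own beliefs. They left open how $\alpha\epsilon$ scales and whether the ODE admits a bound. They also conjectured that interval evidence does not increase the expected error.

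Other guarantees restrict the interactions. Pfeffer (2001, 2006) treats separable models. Rebeschini and van Handel (2015a) bound the local error of block filters under a strong mixing condition. Lacker et al. (2024) give sharp bounds for the analogous approximation of diffusions, in terms of the interaction strengths. Comparison with the best approximation in the family is familiar in quantum dynamics, on bounded time intervals (Lubich, 2005). On the negative side, Rebeschini and van Handel (2015b) show that conditioning can destroy the stability of the *exact* filter in infinite dimensions.

For bounded-degree networks with bounded positive rates and a product initial distribution, we obtain the following picture.

- Without evidence, the error of the factored ODE is within a factor of the best product's largest error so far. The factor is independent of size and time, and no weak-coupling assumption is needed (Theorem 3).
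- For binary variables and large $d$ and $K$, the optimal factor is $K^{\Theta(d)}$ (Theorem 5).
- With continuously observed sensors the factor can be $\Omega(n)$, even if variables are lumped into clusters of any fixed size. An error in one marginal can spread to a constant fraction of the network while the exact posterior remains exactly a product (Theorem 10).

### 1.1 Parameterization

A continuous time Bayesian network (Nodelman et al., 2002) has variables $X_1,\dots,X_n$ that change one at a time. The rates of $X_i$ depend on its own value and on those of its parents. We write $Q$ for the joint rate matrix.

In an *$(s,d,K)$-network*, with $d\ge1$, each variable has between $2$ and $s$ states, at most $d$ parents and at most $d$ children. Every change of a single variable has a rate in $[1,K]$.

Distributions are row vectors and functions are column vectors, so $p\psi$ is an expectation. Subscripts denote marginals, and $D$ is the KL-divergence in nats. For every product distribution $q$,

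$$D(p\|q)=I(p)+\sum_i D(p_i\|q_i),\qquad I(p)=D\Big(p\,\Big\|\prod_i p_i\Big). \tag{1}$$

Thus $I(p)$ is the error of the best product. Without evidence the true belief is $p(t)=p(0)e^{Qt}$, and our benchmark is

$$I^*(t)=\sup_{u\le t} I(p(u)).$$

**Example.** *A binary leader $X_1$ flips at rate $1$. A binary follower $X_2$ flips at rate $K$ if it disagrees with the leader, and at rate $1$ otherwise. A disagreement starts at rate $2$ and ends at rate $K+1$. From the state $(0,0)$, its probability therefore increases to $2/(K+3)$, while both marginals tend to the uniform distribution.*

## 2 Factored Calculations

We recall the two methods of Celikkaya et al. For a product $q$, let $\Phi_i(q)=(qQ)_i$. This is $q_i$ times the rate matrix of $X_i$, averaged over the parents under $q$.

### 2.1 ODE

The factored ODE is

$$\dot q_i=\Phi_i(q),\qquad q(0)=p(0). \tag{2}$$

It is the equation integrated by their factored Runge–Kutta–Fehlberg method. We study its exact solution.

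### 2.2 Uniformization

Let $\alpha_i$ be the largest exit rate of $X_i$, and let $\alpha=\sum_i\alpha_i$. Let $qM_\perp$ be the product with marginals $q_i+\Phi_i(q)/\alpha$. Factored uniformization, with its series untruncated, returns

$$\hat p(t)=\sum_{j\ge0}e^{-\alpha t}\frac{(\alpha t)^j}{j!}\,p(0)M_\perp^j .$$

One may also subdivide the time interval, restarting from the product of the marginals at each division point.

**Example.** *For the leader and follower, Equation 2 gives the exact marginals. However, the factored probability of disagreement tends to $1/2$. A child that responds to disagreement is therefore predicted badly.*

### 2.3 Notation

Let $m(t)$ be the product of the marginals of $p(t)$. Let $F_i$ consist of $i$ and its parents, and let $W_i=\bigcup_{j\in F_i}F_j$. Define

$$\Delta_i=\|q_i-m_i\|_1,\qquad e_i(t)=\|p_{W_i}(t)-m_{W_i}(t)\|_1 ,$$

and write $|\Delta|$ and $|e|$ for the Euclidean norms of these vectors. We set $R=2sK(d+1)$ and $\nu=1/(2sK)$. The letter $G$ denotes a quantity of size $(sK)^{O(d)}$ that may change from line to line.

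We use three standard facts. First,

$$\tfrac12\|p-q\|_1^2\le D(p\|q)\le \|p-q\|_1^2/\min_x q(x). \tag{3}$$

Second, if $q$ is a product, then

$$\sum_i\big[D(p\|q)-D(p_{-i}\|q_{-i})\big]\ge D(p\|q), \tag{4}$$

where $-i$ denotes all variables but $i$ (Celikkaya et al., Lemma 1).

Third, suppose $q$ is a product and each variable lies in at most $a$ sets $W$ of a collection. Then $\sum_W D(p_W\|q_W)\le aD(p\|q)$. This is Shearer's inequality for relative entropy (see Madiman and Tetali, 2010). Each variable lies in at most $(d+1)^2$ of the sets $W_i$, so

$$|e(t)|^2\le 2(d+1)^2 I(p(t)). \tag{5}$$

Finally, if a function $\psi$ depends on $a$ variables, then $\|Q\psi\|_\infty\le 2sKa\|\psi\|_\infty$. Moreover, $Q\psi$ depends only on those variables and their parents.

## 3 Bounds without Evidence

We track the reversed divergence $V_t(q)=D(q\|m(t))$. Its derivative contains a dissipative term and some interaction terms. We show that an interaction term can be large only where the true distribution has correlations, and these are counted by $I^*$.

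### 3.1 Divergence Bound for an Instant

The derivative of $V_t$ along Equation 2 is

$$\mathcal AV_t(q)=\partial_tV_t(q)+\sum_i\Phi_i(q)\ln(q_i/m_i).$$

Put $\phi_i=q_i/m_i-1$ and $\phi_S=\prod_{i\in S}\phi_i$, and note that $m_i\phi_i=0$. The first lemma is a form of Yau's (1991) relative entropy inequality (see also Jara and Menezes, 2018), applied to the filter.

**Lemma 1.** *If $q$ is a positive product and $m=m(t)$ is positive, then*

$$\mathcal AV_t(q)\le-\tfrac12|\Delta|^2+\sum_i(m-p(t))Q\phi_i+\sum_{|S|\ge2}mQ\phi_S .$$

*A term of the last sum vanishes unless $S\subseteq F_i$ for some $i$.*

*Proof.* Let $f_i=q_i/m_i$ and $f=\prod_if_i$. Since $\ln f$ is a sum of single-variable functions, $\sum_i\Phi_i(q)\ln f_i=qQ\ln f$. The inequality $\ln z\le z-1-(\sqrt z-1)^2$ gives

$$qQ\ln f\le mQf-\sum_{x\ne x'}m(x)Q(x,x')\big(\sqrt{f(x')}-\sqrt{f(x)}\big)^2 .$$

All rates are at least $1$, so the changes of $X_i$ contribute to the last sum at least

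$$\sum_{a,b}m_i(a)m_i(b)\big(\sqrt{f_i(b)}-\sqrt{f_i(a)}\big)^2=2-2\Big(\sum_a\sqrt{m_i(a)q_i(a)}\Big)^2\ge\tfrac12\Delta_i^2 .$$

The inequality is Cauchy–Schwarz applied to $|q_i-m_i|=|\sqrt{q_i}-\sqrt{m_i}|\,(\sqrt{q_i}+\sqrt{m_i})$. Expanding $f=\sum_S\phi_S$ and using $\partial_tV_t=-\sum_ip(t)Q\phi_i$ proves the bound.

For the last claim, write $Q\phi_S=\sum_{i\in S}\phi_{S\setminus\{i\}}\,Q\phi_i$. If some $j\in S$ lies outside $F_i$, then under $m$ the $i$th summand has the independent mean-zero factor $\phi_j$. □

The next lemma is the main step. The term $mQ\phi_S$ is nearly the derivative of a correlation of the true process. A function that stays small and has a bounded second derivative has a small first derivative.

**Lemma 2.** *If $S\subseteq F_i$, $|S|\ge2$ and $0<h\le\min(t,1/R)$, then*

$$|m(t)Q\phi_S|\le\Big[\frac2h\big(e_i(t)+e_i(t-h)\big)+(d+1)R^2h\Big]\prod_{j\in S}\|\phi_j\|_\infty .$$

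*Proof.* Hold the functions $\phi_j$ fixed, and scale them so that $\|\phi_j\|_\infty=1$. Let $\chi(u)=p(u)\phi_S$. Since $m(t)\phi_S=0$, we have $|\chi(t)|\le e_i(t)$. Each $|m_j(t-h)\phi_j|$ is at most $2sKh\le1$, and there are at least two factors. Hence

$$|\chi(t-h)|\le e_i(t-h)+(2sKh)^2 .$$

The function $Q\phi_S$ depends only on $W_i$ and is bounded by $R$. Therefore

$$|\chi'(t)-m(t)Q\phi_S|\le Re_i(t),\qquad|\chi''|\le\|Q^2\phi_S\|_\infty\le(d+1)R^2 .$$

Taylor's formula gives

$$|\chi'(t)|\le\frac{|\chi(t)|+|\chi(t-h)|}{h}+\frac{(d+1)R^2h}{2}.$$

Combine these estimates, using $R\le1/h$ and $(2sK)^2\le(d+1)R^2/2$. □

**Example.** *Start the leader and follower from the uniform distribution, and take $\phi_j=(-1)^{x_j}$. Then $mQ\phi_{\{1,2\}}=K-1$, and the true correlation is $\chi(t)=\frac{K-1}{K+3}(1-e^{-(K+3)t})$. The interaction term shows up in the true distribution within time of order $1/K$.*

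### 3.2 Bound for All Times

**Theorem 3.** *In every $(s,d,K)$-network with a product initial distribution and no evidence, the factored ODE satisfies*

$$D(p(t)\|q(t))\le(sK)^{O(d)}\,I^*(t)\qquad\text{for all }t\ge0 .$$

*The constant in the exponent is absolute.*

*Proof.* Every entry $y$ of $m_i$ or $q_i$ satisfies $\dot y\ge1-sKy$. With $t_0=1/(sK)$, this gives $y\ge t/2$ for $t\le t_0$ and $y\ge\nu$ for $t\ge t_0$.

First consider $t\le t_0$. Writing $p-q=(p-m)+(m-q)$ gives

$$\|\dot m_i-\dot q_i\|_1\le2sK\Big(e_i+\sum_{j\in F_i}\Delta_j\Big).$$

Each $F_i$ has at most $d+1$ members, and each variable lies in at most $d+1$ of these sets. Hence $|\Delta(t)|\le\int_0^t(2sK|e|+R|\Delta|)$. Since $Rt_0=2(d+1)$, Gronwall's inequality and Equation 5 give $|\Delta(t)|^2\le Gt^2I^*(t)$. Equations 1 and 3 now prove the theorem for $t\le t_0$. They also give $V_{t_0}(q(t_0))\le GI^*(t_0)$.

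Next suppose all entries of the $m_i(t)$ are at least $\nu$, and let $q$ be any positive product. Then $\|\phi_j\|_\infty\le\Delta_j/\nu$, so the first sum in Lemma 1 is at most $(2sK/\nu)|e(t)||\Delta|$.

Put $\bar\Delta_i=\max_{j\in F_i}\Delta_j\le2$ and $\Gamma=(4/\nu)^{d+1}$. Then

$$\sum_{S\subseteq F_i,\,|S|\ge2}\ \prod_{j\in S}\|\phi_j\|_\infty\le\Gamma\bar\Delta_i^2,\qquad\sum_i\bar\Delta_i^2\le(d+1)|\Delta|^2 . \tag{6}$$

Take $h=1/(8\Gamma(d+1)^2R^2)$. For $t\ge h$, Lemma 2 and $\bar\Delta_i^2\le2\bar\Delta_i$ bound the second sum in Lemma 1 by

$$\frac{4\Gamma\sqrt{d+1}}{h}\big(|e(t)|+|e(t-h)|\big)|\Delta|+\tfrac18|\Delta|^2 .$$

Using Equation 5, Young's inequality and $V_t\le|\Delta|^2/\nu$, we obtain

$$\mathcal AV_t(q)\le-\tfrac38|\Delta|^2+G\sqrt{I^*(t)}\,|\Delta|\le-\tfrac\nu4V_t(q)+GI^*(t). \tag{7}$$

As $h\le t_0$, we may integrate from $t_0$, which gives $V_t(q(t))\le GI^*(t)$. Finally, Equations 1 and 3 give

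$$D(p(t)\|q(t))\le I(p(t))+2V_t(q(t))/\nu . \tag{8}$$

This proves the theorem. □

The argument also covers uniformization, at the cost of an additive term that does not grow with $n$.

**Corollary 4.** *Suppose in addition that every initial marginal probability is at least $1/(sK)$. Then untruncated factored uniformization, with any subdivision of $[0,t]$, satisfies*

$$D(p(t)\|\hat p(t))\le(sK)^{O(d)}\,(I^*(t)+1).$$

*Proof.* The method is exact for $n=1$, so let $n\ge2$. One application of $M_\perp$ sends an entry $y$ of $q_i$ to at least $y(1-(\alpha_i+1)/\alpha)+1/\alpha$. Since $\alpha_i+1\le\min(\alpha,sK)$, all entries stay at least $1/(sK)$. So do those of $m_i(t)$.

Let $\tilde q(t)$ be the random product that jumps from $q$ to $q'=qM_\perp$ at rate $\alpha$. Its mean is $\hat p(t)$. We have

$$\alpha\big[V_t(q')-V_t(q)\big]=\sum_i\Phi_i(q)\ln(q_i/m_i)+\alpha\sum_iD(q_i'\|q_i).$$

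The last term is at most $n(2sK)^2/(\alpha\nu)\le G$, because $\alpha\ge n$. Thus the derivative of $\mathbb EV_t(\tilde q(t))$ is at most $\mathbb E\mathcal AV_t(\tilde q(t))+G$.

For $t\ge h$ we use Equation 7. For $t<h$, Lemma 1, Equation 6 and the crude bound $|mQ\phi_S|\le R\prod_j\|\phi_j\|_\infty$ give $\mathcal AV_t\le V_t/h+GI^*(t)$. At a division point, averaging the marginals preserves their lower bound and, by convexity, cannot increase $\mathbb EV_t$. Hence $\mathbb EV_t\le G(I^*(t)+1)$. Equation 8 and convexity finish the proof. □

## 4 Lower Bound on the Ratio

The exponential dependence on $d$ is necessary. We feed the mistake of the running example into a chain of threshold layers, in the manner of von Neumann's (1956) restoring organs. The chain copies the mistake many times while adding almost no correlation to the true distribution.

**Theorem 5.** *There is an absolute constant $d_0$ with the following property. For $d\ge d_0$ and $K\ge2^{10}$, some acyclic $(2,d,K)$-network with a deterministic initial state has*

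$$\liminf_{t\to\infty}D(p(t)\|q(t))\ \ge\ \frac n9\ \ge\ K^{d/200}\sup_{t\ge0}I(p(t)),$$

*where $q$ solves the factored ODE.*

*Proof.* Let $w=\lfloor d/2\rfloor$, $\ell=\lfloor K^{w/80}\rfloor$ and $\theta=1/(K+1)$. Layer $0$ consists of $w$ independent leader–follower pairs, and its *bits* are their disagreement indicators. Each of the layers $1,\dots,\ell$ consists of $w$ binary variables, which are its bits. A layer is *on* if at least $w/4$ of its bits equal $1$.

The target of layer $j\ge1$ is $1$ if layer $j-1$ is on, and $0$ otherwise. Each bit of layer $j$ has a Poisson clock of rate $K+1$. At a ring it takes the target value with probability $1-\theta$ and the other value with probability $\theta$. All variables start at $0$. This is a $(2,d,K)$-network with $n=(\ell+2)w$, and $n\le\ell^2$ for large $d$.

*The true distribution.* Couple the system to a reference system that has the same layer $0$, clocks and coins, but whose targets are always $0$. At any time, the bits of a reference layer are independent, and each equals $1$ with probability at most $2/K$. So that layer is on with probability at most

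$$2^w(2/K)^{w/4}\le K^{-w/8}\le\ell^{-10}.$$

Fix $t$, and take $\ell$ consecutive windows of length $\ell/(K+1)$, the last ending at $t$. Consider two events.

1. No clock ringing during these windows finds the preceding reference layer on.
2. For each $j$ whose window starts at a nonnegative time, every clock of layer $j$ rings in window $j$.

The expected number of rings is at most $\ell^3w$, and each clock is independent of the preceding reference layer. So one of the events fails with probability at most $\ell^{-7}w+\ell we^{-\ell}\le n^{-2}$.

When both events hold, induction on $j$ shows that layer $j$ agrees in the two systems from the end of window $j$ until $t$. If that window starts before time $0$, the layer agrees from time $0$. Thus $p(t)$ is within total variation distance $\epsilon=n^{-2}$ of the reference distribution.

The reference distribution has $I\le w\ln2$. By Fano's inequality, distributions on $N$ points within distance $\epsilon$ have entropies within $\epsilon\ln N+2\sqrt\epsilon$. Applying this to the joint distribution and to each marginal gives

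$$I(p(t))\le w\ln2+4\le w .$$

Also, each bit of layers $1,\dots,\ell$ has true mean at most $\theta+n^{-2}\le1/4$.

*The factored distribution.* Under $q(t)$ the bits of layer $j$ are independent with a common mean $z_j(t)$. As in the running example, $z_0\to1/2$. For $j\ge1$,

$$\dot z_j=(K+1)\big[\theta+(1-2\theta)\Pr(\mathrm{Bin}(w,z_{j-1})\ge w/4)-z_j\big].$$

By induction, every $z_j$ converges to a limit of at least $1/2$. By Equations 1 and 3, the limit inferior of the error is at least $\ell w/8\ge n/9$. Finally, $n/(9w)\ge\ell/9\ge K^{d/200}$ for large $d$. □

## 5 Adding Sensors

We now give each hidden variable $X_v$ a binary *sensor* $Y_v$. The sensor has $X_v$ as its only parent and has no children. Its initial value is a noisy reading of $X_v(0)$, and it flips at a rate $r_v$ that depends on $(X_v,Y_v)$. The evidence is the whole trajectory of the sensors: intervals of constant value, and the flips between them.

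The exact posterior $p(t)$ of the hidden variables is first conditioned on $Y(0)$. Up to normalization, it then evolves by $Q-\operatorname{diag}(\sum_vr_v)$ between flips, and is multiplied by $r_v$ when $Y_v$ flips.

We let the factored filter use any partition of the hidden variables into clusters. Taking cluster marginals of the exact update at a product belief gives the following rule. Up to normalization, the factor $q_H$ of cluster $H$ satisfies

$$\dot q_H=q_H\Big(\bar Q_H(t)-\operatorname{diag}\sum_{v\in H}r_v\Big) \tag{9}$$

between flips, and it is multiplied by $r_v$ when a sensor $v\in H$ flips. Here $\bar Q_H(t)$ is the rate matrix of the cluster, averaged over the current normalized beliefs of the other clusters. Rates at a flip are evaluated just before it. With singleton clusters and no sensors, this is Equation 2.

### 5.1 A Network with a Factored Posterior

Fix a cluster size $k$. There are constants $g$ and $c_0>0$ such that, for all large $n$, some $g$-regular graph on $n$ sites has the property

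$$\text{every set of }j\le c_0n\text{ sites has at least }(k+4)j\text{ neighbors.} \tag{10}$$

A random regular graph of even degree $g\ge k+7$ has this property with high probability (Hoory et al., 2006, Theorem 4.16). Fix such a graph and an ordering of its sites.

Let $L$ be a large even integer depending only on $k$, and put

$$\Lambda=L^2,\qquad\eta=2^{-L},\qquad\delta=L^{-L},\qquad\lambda=1+\delta/2 .$$

The hidden variable at site $v$ is $X_v=(A_v,B_v,Z_v)$. It consists of a trigger $A_v\in\{0,1\}$, a battery $B_v\in\{0,\dots,L\}$, and an output $Z_v\in\{0,1\}$. Define distributions $\mu$ for the trigger and $\beta$ for the battery by

$$\mu(1)=1/\Lambda,\qquad\beta(b)=2^{-b-1}\ \ (b<L),\qquad\beta(L)=2^{-L}.$$

Let $\pi_v=\mu\otimes\beta\otimes\text{uniform}$ and $\pi=\prod_v\pi_v$. Put $\zeta_u=2$ if $B_u=0$, and $\zeta_u=0$ otherwise. For adjacent sites $u\sim v$, put

$$\omega_{uv}=\prod_{u'\sim v,\ u'<u}\zeta_{u'} .$$

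There are six kinds of moves, each involving one hidden variable. Below, $1\le b\le L$.

- **Arm.** If $A_v=0$, set $A_v=1$ at rate $\prod_{u\sim v}\zeta_u$.
- **Fire.** If $A_v=1$, then at rate $\Lambda$ redraw $A_v$ from $\mu$ and, unless $B_v=L$, flip $Z_v$.
- **Charge.** At rate $\eta$, set $B_v=L$ and flip $Z_v$.
- **Leak.** Move $B_v$ from $b$ to $b-1$ at rate $\eta(1-2^{-b})/\beta(b)$.
- **Balance.** For each ordered pair $u\sim v$: if $A_v=0$, move $B_u$ from $b$ to $b-1$ at rate $\omega_{uv}2^{-b}/\beta(b)$. If $A_v=1$, move $B_u$ from $b-1$ to $b$ at rate $\omega_{uv}(\Lambda-1)$.
- **Noise.** At rate $\delta$, redraw $X_v$ from $\pi_v$.

The arming rate is at most $2^g$. Leak and balance moves lower a battery one level at a time, at total rate at most $1+g2^g$. Neither bound depends on $L$.

The sensor flips at rate $r_v=r(Z_v\oplus Y_v)$, where $r(0)=\lambda/\Lambda$ and $r(1)=\lambda\Lambda$. The initial reading errors $Z_v(0)\oplus Y_v(0)$ are independent of each other and of the hidden state. They have law $\sigma$, where $\sigma(1)=1/(\Lambda+1)$.

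The parents of $X_v$ lie within graph distance two, and noise makes every single-variable rate positive. After rescaling time by a constant, this is an $(s,d,K)$-network whose parameters depend only on $k$. We keep the unscaled time in the proofs.

The construction uses quasi-reversibility, the property that makes the state of certain queues independent of their past departures (Burke, 1956; Kelly, 1979). The resulting posterior depends only on the current observation, as in Rogers and Pitman (1981).

**Lemma 6.** *The distribution $\pi$ is stationary. If the hidden system starts from $\pi$, the flip times of the sensors are independent Poisson processes of rate $\lambda$, independent of $Y(0)$. The exact posterior is then the product $\pi^{Y(t)}$, where*

$$\pi^y(x)=\prod_v\mu(a_v)\,\beta(b_v)\,\sigma(z_v\oplus y_v).$$

*Proof.* No move has a rate that depends on the outputs. We first show that $\rho=\prod_v(\mu\otimes\beta)$ is stationary for the triggers and batteries.

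Noise preserves $\rho$. So do charge and leak together, since each carries flow $\eta(1-2^{-b})$ across the cut between levels $b-1$ and $b$, in opposite directions. For the other moves, split the arming rate as

$$\prod_{u\sim v}\zeta_u=1+\sum_{u\sim v}\omega_{uv}(\zeta_u-1).$$

Arming at rate $1$ and firing together preserve $\mu$.

We pair the signed term $\omega_{uv}(\zeta_u-1)$ with the balance moves of $(u,v)$. Fix all coordinates except $(A_v,B_u)$, which fixes $\omega_{uv}$. In units of $\omega_{uv}\mu(0)$, the flows are

- $1/2$ from $(0,0)$ to $(1,0)$;
- $-\beta(b)$ from $(0,b)$ to $(1,b)$, for $b\ge1$;
- $2^{-b}$ from $(0,b)$ to $(0,b-1)$, and $2^{-b}$ from $(1,b-1)$ to $(1,b)$, for $b\ge1$.

They cancel at every state, because $\beta(b)=2^{-b}-2^{-b-1}$ for $b<L$ and $\beta(L)=2^{-L}$. So $\rho$ is stationary.

Next, the flow into a configuration $(a,b)$ through moves that flip $Z_v$ equals $\lambda\rho(a,b)$. Indeed, firing contributes $\rho(a,b)$ if $b_v<L$, charging contributes $\rho(a,b)$ if $b_v=L$, and noise contributes $\delta\rho(a,b)/2$. Consequently, for any distribution $f$ of the outputs,

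$$\big((\rho\otimes f)Q\big)(a,b,z)=\lambda\rho(a,b)\sum_v\big(f(z^v)-f(z)\big),$$

where $z^v$ is $z$ with bit $v$ flipped. Taking $f$ uniform shows that $\pi Q=0$.

Finally, $r(j)\sigma(j)=\lambda\sigma(1-j)$ for $j\in\{0,1\}$. Therefore, when the sensors read $y$,

$$\pi^y\Big(Q-\operatorname{diag}\sum_vr_v\Big)=-n\lambda\,\pi^y,\qquad\pi^y\operatorname{diag}(r_v)=\lambda\,\pi^{y^v}.$$

Given $Y(0)$, the unnormalized posterior at time $t$ after $N$ flips is thus $\lambda^Ne^{-n\lambda t}\pi^{Y(t)}$. Its total mass is the likelihood of the flips, and this is the likelihood for independent Poisson processes. □

**Example.** *Suppose the filter believes that a neighbor $u$ of $v$ has a full battery, so that $v$ cannot arm. The sensor at $v$ nevertheless flips several times. The exact filter takes this as evidence that $B_u$ was empty. The factored filter does not reweight $u$ by this evidence if $u$ lies in another cluster. Its best remaining explanation is a charge move at $v$. It now believes that $v$ has a full battery too.*

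### 5.2 Bound for a Single Window

We make the example quantitative on a time window of length $T$, written as $[0,T]$.

**Definition 7.** A sensor is *regular* in the window if it flips between $3$ and $J$ times, and its flips are at least $\tau$ away from each other and from both ends. A cluster is regular if all its sensors are. A site $v$ is *charged at time $t$* if

$$q(t)(B_v\le L/2)\le\varepsilon,\qquad\varepsilon=L^{-L/3}.$$

Let $\xi=2^{-(5k+3)kg}$. Choose $T$ large, then $J$ large, then $\tau$ small, so that a Poisson process of any rate in $[1,2]$ is regular with probability at least $1-\xi$. These constants depend only on $k$, as do the constants in $O(L)$ below. We choose $L$ afterwards.

For fixed evidence, $\bar Q_H(t)$ is a deterministic function of time. Let $\mathbf P$ and $\mathbf E$ refer to the Markov chain on cluster $H$ with these rates, started from the filter's belief $q_H(0)$ at the start of the window. This chain makes the six kinds of moves above, with averaged arm and balance rates. The solution of Equation 9 is

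$$q_H(t)(E)=\frac{\mathbf E[W_t\,1\{X_H(t)\in E\}]}{\mathbf EW_t},\qquad W_t=\prod_{v\in H}\Big(e^{-\int_0^tr_v}\prod_{\text{flips of }Y_v\text{ in }(0,t]}r_v\Big).$$

Let $\kappa_v(t)$ be the time in $[0,t]$ during which $Z_v\ne Y_v$.

**Lemma 8.** *Let $H$ be a regular cluster of at most $k$ sites, and let $L$ be large. For every initial belief, every $v\in H$, every set $E$ and every $t\le T$,*

$$q_H(t)(E)\le e^{O(L)}\,\mathbf E\big[e^{-\Lambda\kappa_v(t)}1\{X_H(t)\in E\}\big].$$

*Proof.* We have $W_t\le(2\Lambda)^{kJ}e^{-\Lambda\kappa_v(t)}$, so it suffices to prove $\mathbf EW_t\ge e^{-O(L)}$.

Generate the moves from independent Poisson clocks, obtaining arm moves by thinning a clock of rate $2^g$. Take $L$ large enough that $2/\Lambda<\tau$. For every $u\in H$, require the following.

1. Its arm and noise clocks do not ring in $[0,T]$.
2. Its fire clock has a ring in $[0,1/\Lambda]$ whose redrawn value is $0$.
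3. In $(1/\Lambda,T]$, its charge clock rings exactly once within time $1/\Lambda$ after each flip of $Y_u$. It also rings once in $(1/\Lambda,2/\Lambda]$ if $Z_u\ne Y_u$ at time $1/\Lambda$. It has no other rings in $(1/\Lambda,T]$.

The first two requirements have probability bounded below by a constant. Given them and the history up to time $1/\Lambda$, the third has probability at least $e^{-T}(\eta/\Lambda)^{J+1}$ per site. So the whole event has probability at least $e^{-O(L)}$.

On this event $A_u=0$ from time $1/\Lambda$ onward, and from then on $Z_u$ changes only by charging. Hence $\kappa_u(T)\le(J+2)/\Lambda$ for all $u\in H$, and

$$W_t\ge\Lambda^{-kJ}e^{-2k(T+J+2)}=e^{-O(L)}.\qquad\square$$

Regular evidence can thus multiply a probability by at most $e^{O(L)}$. The probabilities that we need to keep small are of size $e^{-\Omega(L\ln L)}$.

**Lemma 9.** *Let $L$ be large, and let all clusters have at most $k$ sites. Suppose $u$ is charged at time $0$ and its cluster is regular.*

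*(i) For all $t\in[0,T]$, we have $q(t)(B_u=0)\le L^{-L/4}$.*

*(ii) Every neighbor $v$ of $u$ that lies in a different, regular cluster is charged at time $T$.*

*Proof.* Under $\mathbf P$, the probability that a given site has a noise move, or at least $L/2$ downward battery steps, is at most

$$\delta T+\frac{((1+g2^g)T)^{L/2}}{(L/2)!}\le e^{O(L)}L^{-L/2}. \tag{11}$$

Outside this event, $B_u(t)=0$ requires $B_u(0)\le L/2$. Lemma 8 gives

$$q(t)(B_u=0)\le e^{O(L)}\big(L^{-L/3}+L^{-L/2}\big)\le L^{-L/4},$$

which is (i).

For (ii), consider the chain on the cluster of $v$. Since $u$ lies outside this cluster, (i) bounds the averaged arming rate of $v$ by $2^gL^{-L/4}$. So $v$ arms twice or more with probability at most $(2^gT)^2L^{-L/2}$.

Call a maximal interval on which $A_v=1$ a *spell*. A spell ends at rate at least $\Lambda\mu(0)=\Lambda-1$. So the probability that one of the first two spells lasts $\tau/2$ or longer is at most $2e^{-(\Lambda-1)\tau/2}$.

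Exclude these two events and the event of Equation 11 at $v$, and suppose $B_v(T)\le L/2$. Then $v$ made no charge move. Its output therefore changed only by firing, within at most two spells, each shorter than $\tau/2$.

Take the intervals of radius $\tau/4$ around three flips of $Y_v$. They are at least $\tau/2$ apart, so one of them contains no change of $Z_v$. On that interval $Y_v$ takes each value for time $\tau/4$. Hence $\kappa_v(T)\ge\tau/4$.

Lemma 8 and $\Lambda=L^2$ now give

$$q(T)(B_v\le L/2)\le e^{O(L)}\big(L^{-L/2}+e^{-(\Lambda-1)\tau/2}+e^{-\Lambda\tau/4}\big)\le L^{-L/3}.\qquad\square$$

### 5.3 Spread of the Error

Lemma 9 places no condition on the beliefs at other sites, so it can be applied throughout the graph at once.

**Theorem 10.** *For every $k\ge1$ there are $s,d,K$ and $c,C>0$ such that the following holds for all large $n$. There is an $(s,d,K)$-network of $n$ hidden variables and $n$ sensors, with two product distributions $p(0)$ and $\pi$ on the hidden variables that differ in one factor. Take any partition into clusters of size at most $k$, and let $q(t)$ be the factored ODE filter started from $p(0)$.*

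*(a) If the system starts from $p(0)$ and nothing is observed, then $D(p(t)\|q(t))\le Ce^{-ct}$ for all $t$.*

*(b) If the system starts from $p(0)$ and the sensors are observed, the exact posterior satisfies $I(p(t))\le C$ for all $t$ and all evidence. Yet with probability at least $c$,*

$$D(p(t)\|q(t))\ge n\qquad\text{for all }t\in[C\ln n,\ e^{cn}]. \tag{12}$$

*(c) If the system starts from $\pi$ and the sensors are observed, its exact posterior is a product at all times. Yet Equation 12 holds for this posterior with probability at least $3/4$.*

*Proof.* Use the network of Section 5.1. Obtain $p(0)$ from $\pi$ by changing the law of one battery: it equals $L$ with probability $1-\varepsilon$ and is otherwise drawn from $\beta$. That site is charged at time $0$, and

$$\varepsilon\pi\le p(0)\le2^L\pi . \tag{13}$$

*Without evidence.* Let $p$ be any positive distribution and $f=p/\pi$. Let $Q_0$ be the rate matrix without noise. Since $\pi Q_0=0$, the inequality $\ln z\le z-1$ gives $pQ_0\ln f\le\pi Q_0f=0$. By Jensen's inequality, the noise at $v$ contributes

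$$\delta\,(p_{-v}\otimes\pi_v-p)\ln f\le-\delta\big[D(p\|\pi)-D(p_{-v}\|\pi_{-v})\big].$$

Equation 4 then gives $pQ\ln(p/\pi)\le-\delta D(p\|\pi)$.

At $p=p(t)$, the left side is the derivative of $D(p(t)\|\pi)$. At $p=q(t)$, it is the derivative of $D(q(t)\|\pi)$, because $\ln(q/\pi)$ is a sum of functions of single clusters. Both divergences are therefore at most $Le^{-\delta t}$.

Every entry of $q_H(t)$ is bounded below by a constant depending only on $k$. For $t\le1$ this follows from Equation 13 and the bounded exit rates. For $t\ge1$, noise moves can produce any cluster state during the last unit of time. Equations 1 and 3, applied to clusters, now give

$$D(p(t)\|q(t))\le C\big[D(p(t)\|\pi)+D(q(t)\|\pi)\big],$$

which proves (a).

*The exact posterior.* The unnormalized posterior is linear and monotone in the prior. Equation 13 and Lemma 6 give $p(t)\le(2^L/\varepsilon)\,\pi^{Y(t)}$ for all evidence. Hence

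$$I(p(t))\le D(p(t)\|\pi^{Y(t)})\le C_1,\qquad C_1=\ln(2^L/\varepsilon). \tag{14}$$

Under $\pi^{Y(t)}$ each battery is empty with probability $1/2$. By Equations 1 and 3, all but $8C_1$ sites therefore have $p(t)(B_v=0)\ge1/4$.

*The factored filter.* First let the evidence be generated from $\pi$. By Lemma 6, each sensor is regular in a window with probability at least $1-\xi$, independently of the other sensors and of the past.

Suppose we have $j\le c_0n$ charged *sources* at the start of a window. Their clusters contain at most $kj$ sites. By Equation 10, we can choose $4j$ *targets* outside these clusters, each adjacent to a source. The clusters of the sources and targets contain at most $5kj$ sensors. The probability that more than $j/(kg)$ of them are irregular is at most

$$2^{5kj}\,\xi^{j/(kg)}=8^{-j}.$$

One irregular sensor prevents the use of Lemma 9 for at most $k$ sources and at most $kg$ targets. So, except with probability $8^{-j}$, at least $2j$ targets are charged at the end of the window. On the same event, at least $j/2$ sources satisfy Lemma 9(i) throughout the window.

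Let $j^*$ be the largest power of two not exceeding $c_0n$. Apply this step in consecutive windows with $j=1,2,4,\dots,j^*,j^*,\dots$. The probability of a failure in the first $2^{j^*}$ windows is at most

$$\sum_{i\ge0}8^{-2^i}+2^{j^*}8^{-j^*}\le\tfrac14 .$$

Suppose there is no failure. Then at every $t\in[T\log_2n,\ T2^{j^*}]$, at least $c_0n/4$ sites have $q(t)(B_v=0)\le L^{-L/4}$.

For either exact posterior, all but $8C_1$ of these sites have an empty battery with probability at least $1/4$. Each of them has marginal divergence at least $\frac1{16}L\ln L-\ln2$. Keep one such site from each cluster that contains any. The kept sites are independent under $q(t)$, so marginalizing to them and applying Equation 1 gives

$$D(p(t)\|q(t))\ge\frac1k\Big(\frac{c_0n}4-8C_1\Big)\Big(\frac{L\ln L}{16}-\ln2\Big).$$

The constant $c_0$ does not depend on $L$. So the right side is at least $n$ once $L$, and then $n$, are large. Together with Lemma 6, this proves (c).

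The event of no failure depends only on the evidence. By Equation 13, it has probability at least $3\varepsilon/4$ when the system starts from $p(0)$. Together with Equation 14, this proves (b). □

In this network, ignoring the evidence and reporting $\pi$ has error at most $n\ln2+C_1$, because $\pi^y\le2^n\pi$. During the period of Equation 12, the filter does worse than that.

The theorem also bears on the conjecture of Celikkaya et al. about interval evidence. Read as a statement about exact conditioning, the conjecture follows from the chain rule for the KL-divergence. Read as a statement about the factored filter, it is false for the ODE form. Observing the sensors raises the expected error from $Ce^{-ct}$ to at least $cn$, although the posterior stays within a constant of a product. This does not rule out a bound in terms of the projection errors at the filter's own beliefs.

## 6 Conclusion

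For bounded-degree networks with bounded positive rates and a product initial distribution, factored prediction is accurate whenever the true distribution stays near a product. The loss is a factor independent of size and time. For binary variables and large $d$ and $K$, it is $K^{\Theta(d)}$. The guarantee does not extend to filtering with evidence, and no fixed cluster size restores it across networks. A guarantee for filtering needs more than a nearly factored posterior.

The construction with evidence uses an expander and variables with many states. Its parameters grow with $k$, the probability $c$ in Theorem 10(b) is very small, and we have proved it for the ODE form of the filter. We do not know whether the same failure occurs with binary hidden variables.
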